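# A Short Proof of the Optimal Affine Histogram Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Terrell (1985) identified the affine grid that asymptotically minimizes the integrated mean squared error of a multivariate histogram. We give a short, complete proof for every density on $R^d$ whose weak gradient is square integrable. The minimum is taken over all nonrandom affine grids, with no restriction on origin, size or elongation. The density is compared with its tangent plane at every point of a bin, so the leading term of the bias appears directly as an integral. One use of the inequality of arithmetic and geometric means then determines the size and shape of the bins together.

Key Words: Histogram; Integrated Mean Squared Error; Bin Shape.

## 1. Introduction

A statistician who bins a single variable has to choose a width. With several variables, the edges of a bin may differ in length and point in any directions, so the choice is a nonsingular matrix $A$ whose columns are those edges. Small bins give noisy counts, and large ones blur the density. We would like to know which matrix strikes the best balance in a sample of size $n$.

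Scott (1979) found the best width in one dimension by a Taylor expansion in each bin. Freedman and Diaconis (1981) gave a rigorous univariate theory for absolutely continuous densities with square integrable derivative. Lecoutre (1985) treated cubical bins in $R^d$; as quoted by Lejeune (2007, Lemma 3.1), his bias expansion assumes two continuous derivatives. Terrell (1985) allowed $A$ to be arbitrary, and found that $AA^T$ should be a particular multiple of the inverse of $\int \nabla f\,\nabla f^T$. See also Hüsemann and Terrell (1991) for the bivariate problem.

Terrell's derivation is a first order calculation. It treats the counts as Poisson, expands $f$ about the center of a bin, and passes from the bins to an integral. It then minimizes the resulting expression, first over shape and afterwards over volume. To make this a proof, one must control the errors over infinitely many bins. One must also rule out grids, such as those with long thin bins, to which the expansion does not apply. A standard way to control the errors is to use Riemann sums for smooth functions, and to reach other functions by approximation and a Poincaré inequality. The Poincaré inequality is also central to related limit theorems for mean oscillation over small cells; see Bessas, Guarino Lo Bianco and Schiattarella (2026).

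This paper will prove the theorem, for densities with square integrable weak gradient, without those steps. The observation that replaces them is that the variance of a tangent plane over a bin depends only on its slope. The point of tangency may therefore be the variable of integration itself, and no Riemann sum arises. The remainder is bounded by a single change of variables, whatever the shape of the bins. Large bins are excluded by subdividing them, and the two minimizations become one inequality.

## 2. Affine Histograms

For a nonsingular $d\times d$ matrix $A$ and a point $o$, the **grid** $(A,o)$ consists of the bins $o+A(z+[0,1)^d)$, $z\in Z^d$. Terrell's centered bins correspond to a shift of $o$. Grids may depend on $f$ and $n$, but not on the sample. Write $v=|\det A|$ for the volume of a bin and $B(x)$ for the bin containing $x$. Write $|A|^2=\operatorname{tr}(A^TA)$, and let $\|\cdot\|$ be the $L^2$ norm.

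Given $n$ independent observations from $f$, the histogram $\hat f(x)$ is the number falling in $B(x)$, divided by $nv$. Its error is
$$IMSE_n(A,o)=\int E(\hat f-f)^2 .$$
Throughout, $f$ is a probability density with weak gradient $\nabla f\in L^2$.

**Def:** Terrell's **histogram information matrix** is $I_f=\int \nabla f\,\nabla f^T$.

We need three standard facts, which we prove for completeness.

**Lemma:** The density $f$ is in $L^2$, the matrix $I_f$ is positive definite, and
$$\rho(t):=\|f(\cdot+t)-f-t^T\nabla f\|=o(|t|)\qquad\text{as } t\to0 .$$

Proof: The Fourier transform $\varphi$ of $f$ is bounded and continuous, with $\varphi(0)=1$. By Plancherel's theorem $|\xi|\varphi(\xi)$ is in $L^2$. Hence so is $\varphi$, and therefore so is $f$. The same theorem gives, for $t\ne0$,
$$t^TI_f\,t=\int (t^T\xi)^2|\varphi|^2\frac{d\xi}{(2\pi)^d}>0,\qquad 
\frac{\rho(t)^2}{|t|^2}=\int\frac{|e^{it^T\xi}-1-it^T\xi|^2}{|t|^2}\,|\varphi|^2\frac{d\xi}{(2\pi)^d}.$$
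The last integrand is at most $4|\xi|^2|\varphi|^2$ and tends to zero with $t$, so dominated convergence applies. Q.E.D.

We begin with the variance. The count in a bin $B$ is binomial with probability $p_B=\int_Bf$. Thus the integrated variance is $\sum_B p_B(1-p_B)/(nv)$. Since $\sum p_B=1$ and $p_B^2\le v\int_Bf^2$, this differs from $1/(nv)$ by at most $\|f\|^2/n$. Uniformly over all grids, then,
$$IMSE_n(A,o)=\frac1{nv}+b(A,o)+O(1/n),\tag{1}$$
where $b(A,o)=\|f-E\hat f\|^2$ is the integrated squared bias. On each bin $E\hat f$ is the average of $f$. So $b$ is the squared distance from $f$ to the functions that are constant on bins.

To evaluate $b$, define for a function $g$ of two points
$$N(g)^2=\int_{R^d}\operatorname{Var}_{y\in B(x)}\,g(x,y)\;dx ,$$
where $y$ is uniformly distributed on $B(x)$. This $N$ is a seminorm, since it is an $L^2$ norm of $g$ minus its mean in $y$. Split $f(y)$ into the tangent plane at $x$ and a remainder:
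$$f(y)=\ell(x,y)+r(x,y),\qquad \ell(x,y)=f(x)+(y-x)^T\nabla f(x).$$
By definition $N(\ell+r)^2=b(A,o)$. The uniform distribution on any bin has covariance matrix $AA^T/12$, so we have exactly
$$N(\ell)^2=\frac1{12}\int\nabla f^TAA^T\nabla f=\frac1{12}\operatorname{tr}(A^TI_fA)=:q(A).$$
Every $y\in B(x)$ is of the form $x+Aw$ with $w\in[-1,1]^d$, and $dy/v=dw$. Bounding a variance by a second moment and integrating first in $x$, we get from the Lemma
$$N(r)^2\le\int_{[-1,1]^d}\rho(Aw)^2\,dw=o(|A|^2).$$
The triangle inequality gives $|\sqrt b-\sqrt q|\le N(r)$. Also $q(A)\ge\lambda|A|^2/12$, where $\lambda>0$ is the least eigenvalue of $I_f$. Therefore
$$b(A,o)/q(A)\to1\quad\text{as }|A|\to0,\text{ uniformly in }o.\tag{2}$$

Next we exclude large bins. By (2) there is a $\delta>0$ such that $b(A,o)\ge\lambda|A|^2/24$ whenever $|A|\le\delta$. If $|A|>\delta$, take a positive integer $k$ with $\delta/2\le|A|/k\le\delta$. The grid $(A/k,o)$ subdivides $(A,o)$, so $b(A,o)\ge b(A/k,o)\ge\lambda\delta^2/96$. Since $b\le IMSE_n$, it follows that for any sequence of grids
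$$IMSE_n(A_n,o_n)\to0\quad\text{implies}\quad|A_n|\to0.\tag{3}$$

It remains to minimize $Q_n(A)=1/(nv)+q(A)$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $A^TI_fA$; their product is $v^2\det I_f$. Then $Q_n(A)$ is the sum of the $d+2$ positive numbers
$$\frac{\mu_1}{12},\ \dots,\ \frac{\mu_d}{12},\ \frac1{2nv},\ \frac1{2nv}.\tag{4}$$
Their product does not depend on $A$. Their geometric mean is $c_n/12$, where
$$c_n=\left(36\det I_f/n^2\right)^{1/(d+2)}.$$
The inequality of arithmetic and geometric means gives
$$Q_n(A)\ge m_n:=(d+2)\,c_n/12 .$$
Equality holds just when all the numbers (4) equal $c_n/12$. As their product is fixed, it is enough that the first $d$ do. This says that $A^TI_fA$ is $c_n$ times the identity, or equivalently that $AA^T=c_nI_f^{-1}$.

Finally, $1/n=o(m_n)$. So (1) and (2) show that
$$IMSE_n(A_n,o_n)=(1+o(1))\,Q_n(A_n)\quad\text{whenever }|A_n|\to0.\tag{5}$$
Grids with $A_nA_n^T=c_nI_f^{-1}$ have $|A_n|\to0$, so their error is $(1+o(1))m_n$. Now choose for each $n$ a grid whose error is within $1/n$ of the infimum over all grids. These errors tend to zero, so by (3) and (5) they are at least $(1+o(1))m_n$. Hence the infimum is also $(1+o(1))m_n$. We have proved

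**Theorem:** Let $f$ be a probability density on $R^d$ with square integrable weak gradient. Let the origins $o_n$ be arbitrary, and let $A_n$ be any matrices with
$$A_nA_n^T=\left(\frac6n\right)^{\frac2{d+2}}(\det I_f)^{\frac1{d+2}}\,I_f^{-1}.\tag{$*$}$$
Then as $n\to\infty$,
$$IMSE_n(A_n,o_n)\;\sim\;\inf_{A,o}IMSE_n(A,o)\;\sim\;\left(1+\frac d2\right)6^{\frac{-d}{d+2}}(\det I_f)^{\frac1{d+2}}\,n^{\frac{-2}{d+2}},$$
where the infimum is over all nonsingular matrices $A$ and all origins $o$.

## 3. Optimal Bin Shapes

The solutions of $(*)$ are $A_n=\sqrt{c_n}\,I_f^{-1/2}P$ with $P$ orthogonal. Taking the columns of $P$ to be eigenvectors of $I_f$ gives Terrell's rectangular bins. The same argument shows that asymptotically there are no other optimal grids.

**Prop:** Under the hypothesis of the Theorem on $f$, a sequence of grids has $IMSE_n(A_n,o_n)\sim m_n$ if and only if $A_nA_n^T/c_n\to I_f^{-1}$.

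Proof: Either condition forces $|A_n|\to0$, the first by (3). So (5) applies. Let $s_1,\dots,s_{d+2}$ be the numbers (4) divided by $c_n/12$. Their product is one, so
$$\frac{Q_n(A_n)}{m_n}-1=\frac1{d+2}\sum_i(s_i-1-\log s_i).$$
The terms are nonnegative, and the sum tends to zero just when every $s_i\to1$. Again it is enough that the first $d$ do. These are the eigenvalues of the symmetric matrix $I_f^{1/2}A_nA_n^TI_f^{1/2}/c_n$, so the condition is that this matrix tend to the identity. Q.E.D.

## 4. Some Examples

Our hypothesis includes Terrell's setting of an everywhere differentiable density with finite $I_f$. Indeed, an everywhere differentiable function on a compact interval is the integral of its derivative whenever that derivative is integrable (Rudin, 1987, Theorem 7.21). Applying this on almost every line parallel to an axis shows that the classical gradient is the weak one.

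For instance, a normal density with covariance matrix $\Sigma$ has
$$I_f=\frac{\Sigma^{-1}}{2^{d+1}\pi^{d/2}(\det\Sigma)^{1/2}},$$
and one solution of $(*)$ is
$$A_n=2\left(3\pi^{d/2}/n\right)^{1/(d+2)}\Sigma^{1/2}.$$
For $d=1$ this is Scott's width $3.49\,\sigma n^{-1/3}$.

Densities with corners, such as the triangular and the double exponential, are covered as well. On the other hand, a derivative that merely exists almost everywhere is not enough. For the density $e^{-x}$ on $x>0$, a bin of width $h$ centered on the jump contributes $(1+o(1))h/4$ to the integrated squared bias. With $h$ of order $n^{-1/3}$, the error is then of order at least $n^{-1/3}$, and the conclusion of the Theorem fails.

## 5. Acknowledgments

The formulas in the Theorem are Terrell's. So are the calculation of $q(A)$ from the covariance of a cube and the comparison of trace with determinant, which (4) extends to include the variance. The exact binomial calculation behind (1) is classical; see Freedman and Diaconis (1981). Linearizing at a moving point inside a double integral is familiar from Bourgain, Brezis and Mironescu (2001), who work with radial kernels. The step taken here is to do this inside the variance over the bin $B(x)$.
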